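# M-estimators of location for interval-valued random elements under adversarial contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

M-estimators of location for interval-valued data are known to be strongly consistent for three families of loss functions, provided that the target is unique and the sample is uncontaminated. This paper studies their error when an adversary may inspect the sample and replace part of it.

For a continuous non-decreasing loss, the outcome depends on a constant $\kappa\in[1,\infty]$ that compares the increments of the loss with its growth. If $\kappa<\infty$, consistency holds exponentially fast for every distribution, even after $o(n)$ replacements. If, in addition, the loss vanishes only at zero, the worst error as a function of the replaced fraction satisfies a strong law and a full large deviation principle. No convexity, moment or uniqueness assumption is needed. If $\kappa=\infty$, one outlier breaks the estimator down, and consistency fails for some distribution. For every unbounded loss with finite $\kappa$, the finite sample breakdown point is within $1/n$ of $1/(1+\kappa)$.

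*Keywords:* interval-valued data, M-estimator, strong consistency, maximum bias, large deviations, breakdown point

## 1. Introduction and motivation

Daily ranges, censored observations and measurements reported with a tolerance are naturally recorded as intervals. Their Aumann mean can be ruined by a single atypical value. Sinova [1] therefore proposed to summarize them by an M-estimate, that is, an interval $K$ minimizing $\sum_i\rho(d(x_i,K))$ for a metric $d$ and a loss $\rho$.

Theorem 3.2 of [1] establishes strong consistency when the population minimizer exists and is unique and the loss is of one of three types:

- subadditive and unbounded;
- enclosed between two parallel lines;
- bounded.

Theorem 3.5 of [1] gives conditions for the breakdown point to be $\lfloor (n+1)/2\rfloor/n$.

The first result concerns clean samples, and the second only says when contamination makes the error infinite. They leave open how large an error a given amount of contamination can cause, and with what probability. The choice of loss is also more delicate than it may seem.

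**Example 1.1.** Let $\ell(t)$ be the length of $[0,t]\cap\bigcup_{j\ge1}[2^j,2^j+j]$, so that $\ell(t)=O(\log^2t)$. The losses
$$t,\qquad t+8\ell(t),\qquad \log(1+t)+\ell(t)$$
are strictly increasing and Lipschitz, and the first two are asymptotically equivalent. For any sample of 33 intervals, the numbers of replacements needed to break down the corresponding M-estimates are 17, 4 and 1. With the third loss, the estimates can even diverge almost surely on uncontaminated data (see Section 4.2).

Strong laws for clean samples have since been obtained for functional data [2] and in general metric spaces [3–7]. Exponential rates for real-valued M-estimators are classical [8]. Jaffe [7] proves a large deviation principle for the losses $t^p$, $p\ge1$, when the sample minimizers are almost surely unique and an exponential moment condition holds. Schötz [9] gives exponential tail bounds in Hadamard spaces for convex losses with a bounded concave derivative.

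The worst error under replacement goes back to Donoho and Huber [10]. Ke and Avella Medina [11] have recently studied it, together with its inverse, the threshold breakdown point, for estimators such as the real-valued Huber and log-cosh ones. Breakdown point $1/2$ is known for several classes of unbounded losses [9, 12–14], and bounded losses on the line are treated in [12, 15].

The main contribution of this paper is a strong law and a large deviation principle for the whole curve of worst errors (Theorem 3.2). They hold for every distribution, and for every continuous non-decreasing loss that vanishes only at zero and has $\kappa<\infty$. The condition $\kappa<\infty$ cannot be weakened (Theorem 3.4). For unbounded losses, the same constant determines the breakdown point to within one observation (Theorem 3.5).

Section 2 collects the tools, and Section 3 states the results. Section 4 contains examples and Section 5 some concluding remarks. The proofs are in the Appendix.

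## 2. Preliminary tools and supporting results

### 2.1. Metrics between interval-valued data

Let $E=\mathcal K_c(\mathbb R)$ be the space of nonempty compact intervals. For $K,K'\in E$, let $u$ be the difference of their mid-points and $v$ the difference of their radii. As in [1], $d$ is one of the metrics
$$d_H=|u|+|v|,\qquad \delta_1=\tfrac12|u-v|+\tfrac12|u+v|,\qquad d_\theta=\sqrt{u^2+\theta v^2}\quad(\theta>0).$$

In each case $E$ is isometric to a closed half-plane of a normed plane. It is therefore complete and separable, and its closed bounded subsets are compact. Put
$$\gamma(t)=[t,t],\qquad o=\gamma(0),\qquad |K|=d(K,o).$$
Note that $d(\gamma(s),\gamma(t))=|s-t|$.

### 2.2. Interval-valued random elements

Throughout, $X_1,X_2,\dots$ are independent compact random intervals with a common Borel distribution $P$. The unit mass at $K$ is $D_K$. The empirical distribution of $\mathbf x=(x_1,\dots,x_n)$ is $Q_{\mathbf x}=n^{-1}\sum_iD_{x_i}$, and that of $(X_1,\dots,X_n)$ is $P_n$.

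The total variation distance is
$$\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|=1-(Q\wedge Q')(E).$$
The Prokhorov distance $\pi(Q,Q')$ is the infimum of the $\eta>0$ such that $Q(A)\le Q'(A^\eta)+\eta$ for all Borel $A$, where $A^\eta$ is the $\eta$-neighbourhood of $A$. It metrizes weak convergence, and $\pi\le\mathrm{TV}$. The relative entropy is denoted by $H(Q|P)$.

The following facts hold in every complete separable metric space.

**(T1)** [16, Chapter 11] Almost surely, $P_n\to P$ weakly. Weakly convergent sequences of distributions are tight, and tight sequences have weakly convergent subsequences.

**(T2)** [17, Theorem 3.1] If $Q_j\to Q$ weakly, then $\int f\,dQ_j\to\int f\,dQ$ uniformly over any uniformly bounded class of functions that is equicontinuous at each point.

**(T3)** [18, Section 6.2] The sets $\{Q:H(Q|P)\le c\}$, $c<\infty$, are weakly compact, and $H(Q|P)\ge2\,\mathrm{TV}(Q,P)^2$. For every weakly closed set $\mathcal F$,
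$$\limsup_n \tfrac1n\log\Pr(P_n\in\mathcal F)\le-\inf_{Q\in\mathcal F}H(Q|P).$$

### 2.3. Loss functions

**Definition 2.1.** A *loss* is a continuous non-decreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ and $\rho\not\equiv0$. It is *positive* if $\rho(t)>0$ for all $t>0$. Set
$$\omega(R)=\sup_{|s-t|\le R}|\rho(s)-\rho(t)|,\qquad \kappa=\limsup_{R\to\infty}\frac{\omega(R)}{\rho(R)}.$$

By monotonicity, $\omega(R)=\sup_t[\rho(t+R)-\rho(t)]\ge\rho(R)$, so $\kappa\ge1$. Since $\omega$ is non-decreasing and subadditive, it is finite either everywhere or nowhere on $(0,\infty)$. Consequently, $\kappa<\infty$ if and only if there is a constant $L$ such that
$$\omega(R)\le L(1+\rho(R))\qquad\text{for all }R\ge0.\tag{1}$$

**Remark 2.1.** All three families in [1, Theorem 3.2] have $\kappa=1$. A subadditive loss has $\omega=\rho$. If $\rho(t)-at$ is bounded for some $a>0$, then $\omega-\rho$ is bounded. A bounded loss has $\omega\le\sup\rho$.

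## 3. M-estimators of location for compact random intervals

Following Huber [19], we centre the criterion so that no moments are required.

**Definition 3.1.** For a nonzero finite Borel measure $\mu$ on $E$, let
$$G_\mu(K)=\int\big[\rho(d(x,K))-\rho(|x|)\big]\,d\mu(x),\qquad M(\mu)=\operatorname*{arg\,min}_{K\in E}G_\mu(K).$$
The set of *M-location measures* is $M(P)$. The set of *M-estimates* of a sample $\mathbf x$ is $M(\mathbf x)=M(Q_{\mathbf x})$.

The integrand is at most $\omega(|K|)$ in absolute value. Thus $G_\mu$ is defined for all $\mu$ when $\kappa<\infty$, and it is always defined for finitely supported $\mu$. When the uncentred criterion of [1] is finite, it differs from $G_P$ by a constant.

**Definition 3.2.** Suppose that $\kappa<\infty$, and let $e(K)=d(K,M(P))$. For $\alpha\in[0,1]$, a sample $\mathbf x$ of size $n$ and a distribution $Q$, put
$$\widehat B_{\mathbf x}(\alpha)=\sup\{e(K):K\in M(\mathbf y),\ \mathbf y\text{ differs from }\mathbf x\text{ in at most }\alpha n\text{ entries}\},$$
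$$B_Q(\alpha)=\sup\{e(K):K\in M(Q'),\ \mathrm{TV}(Q,Q')\le\alpha\}.$$
The *maximum error curve* is $\widehat B_n=\widehat B_{(X_1,\dots,X_n)}$.

Thus $\widehat B_n(0)$ is the ordinary estimation error, and $B_P$ is the maximum bias curve for total variation neighbourhoods. Errors are always measured from $M(P)$, also in $B_Q$.

These curves are regarded as elements of the space $\mathcal B$ of non-decreasing functions $(0,1)\to[0,\infty]$, identified when they agree almost everywhere, with the metric
$$\operatorname{dist}(b,b')=\int_0^1|\arctan b(\alpha)-\arctan b'(\alpha)|\,d\alpha.$$

**Proposition 3.1.** *For every loss and every sample, $M(\mathbf x)$ is nonempty and compact. If $\kappa<\infty$, then:*

- *$M(Q)$ is nonempty and compact for every distribution $Q$;*
- *for every $Q$ and $\varepsilon>0$ there is $\eta>0$ such that $d(K,M(Q))\le\varepsilon$ whenever $\pi(Q,Q')\le\eta$ and $K\in M(Q')$;*
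- *the values $\widehat B_n(\alpha)$ and the curve $\widehat B_n$ are measurable.*

### 3.1. Limit theorems under contamination

In this notation, Theorem 3.2 of [1] says that $\widehat B_n(0)\to0$ almost surely when $M(P)$ is a singleton and the loss belongs to one of the families in Remark 2.1. The main result is the following.

**Theorem 3.2.** *Let $\rho$ be a loss with $\kappa<\infty$, and let $P$ be any distribution on $\mathcal K_c(\mathbb R)$.*

*(i) For every $\varepsilon>0$ there is $\alpha>0$ such that*
$$\Pr\big(\widehat B_n(\alpha)>\varepsilon\big)\le \exp(-\alpha^2n)\qquad\text{for all large }n.$$
*In particular, almost surely, $\widehat B_n(\alpha_n)\to0$ for every sequence $\alpha_n\to0$.*

*Assume in addition that $\rho$ is positive.*

*(ii) Almost surely, $\widehat B_n(\alpha)\to B_P(\alpha)$ in $[0,\infty]$ at every continuity point $\alpha\in(0,1)$ of $B_P$. Moreover, $B_P(0+)=0$.*

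*(iii) The curves $\widehat B_n$ satisfy the large deviation principle in $\mathcal B$ with rate function*
$$I(b)=\inf\{H(Q|P):B_Q=b\},\qquad\inf\emptyset=\infty.$$
*That is, for every open set $O$ and every closed set $F$ in $\mathcal B$,*
$$\liminf_n\tfrac1n\log\Pr(\widehat B_n\in O)\ge-\inf_OI,\qquad \limsup_n\tfrac1n\log\Pr(\widehat B_n\in F)\le-\inf_FI.$$
*The function $I$ has compact sublevel sets and vanishes only at $B_P$.*

This gives the exponential rate of the probability that the adversary can cause a prescribed error.

**Corollary 3.3.** *Let $\rho$ be a positive loss with $\kappa<\infty$, and put*
$$J(\alpha,\varepsilon)=\inf\{H(Q|P):B_Q(\alpha)>\varepsilon\}.$$
*For $0<\alpha<1$ and $\varepsilon>0$,*
$$\lim_n\tfrac1n\log\Pr\big(\widehat B_n(\alpha)>\varepsilon\big)=-J(\alpha,\varepsilon)$$
*whenever $s\mapsto J(\alpha-s,\varepsilon+s)$ is continuous at $0$. This excludes at most countably many points on each line $\alpha+\varepsilon=\text{const}$. Furthermore, $J(\alpha,\varepsilon)\ge2(\beta-\alpha)^2$ whenever $\beta>\alpha$ and $B_P(\beta)\le\varepsilon$.*

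**Remark 3.1.** Weak continuity as a form of robustness is due to Hampel [20]. Its combination with Sanov's theorem is used for Fréchet means in [6, 7], and for $\rho(t)=t$ part (i) also follows from the continuity theorem of [7]. Relative entropy and total variation are combined in [21] to construct confidence sets under contamination.

Parts (ii) and (iii) require a further argument, because total variation balls are not weakly compact and non-unique minimizers can disappear under small perturbations. Both difficulties are handled by spending a little extra contamination on a point mass at the minimizer itself (Lemma A.2). At $\alpha=0$ this is impossible, and the limit in Corollary 3.3 may fail to exist (Section 4.3).

**Remark 3.2.** For unbounded $\rho$, the proof of part (i) uses only continuity, $\rho\ge0$, $\rho(t)\to\infty$ and (1). After adding a constant, it therefore also covers continuous non-monotone functions lying between two parallel lines of positive slope.

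The assumption on $\kappa$ is necessary.

**Theorem 3.4.** *Let $\rho$ be a loss with $\kappa=\infty$. In every sample, replacing one observation can move all M-estimates outside any given bounded set. Moreover, there is a distribution $P$ for which*
$$\min\{|K|:K\in M(P_n)\}\to\infty\qquad\text{almost surely}.$$

### 3.2. Breakdown point

Let $k^*(\mathbf x)$ be the least $k$ for which the M-estimates of the samples differing from $\mathbf x$ in at most $k$ entries form an unbounded set. The *finite sample breakdown point* [10] is $k^*(\mathbf x)/n$. By Theorem 3.4 it equals $1/n$ when $\kappa=\infty$. The remaining losses are covered by the next result.

**Theorem 3.5.** *Let $\mathbf x$ be any sample of size $n$ and $P$ any distribution.*

*(i) Let $\rho$ be an unbounded loss with $\kappa<\infty$, and put $\alpha^*=1/(1+\kappa)$. Then*
$$\lceil n\alpha^*\rceil\le k^*(\mathbf x)\le\lfloor n\alpha^*\rfloor+1.$$
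*The bounds coincide unless $n\alpha^*$ is an integer. In that case the lower value is taken if $\kappa=1$ or $\limsup_{R\to\infty}[\omega(R)-\kappa\rho(R)]=\infty$. The upper value is taken if $\omega(R)-\kappa\rho(R)\to-\infty$.*

*(ii) Let $\rho$ be a bounded loss, and put $f=1-\rho/\sup\rho$,*
$$A_k=\min_{\substack{S\subset\{1,\dots,n\}\\ \#S=n-k}}\ \sup_K\sum_{i\in S}f(d(x_i,K)),\qquad A_P(\alpha)=\inf_{\substack{\mu\le P\\ \mu(E)=1-\alpha}}\ \sup_K\int f(d(x,K))\,d\mu(x).$$
*Let $k_0=\min\{k:k\ge A_k\}$ and $\alpha^*=\sup\{\alpha:\alpha<A_P(\alpha)\}$. Then $k^*(\mathbf x)\in\{k_0,k_0+1\}$. It equals $k_0$ if $A_{k_0}<k_0$ or if $\rho$ is eventually constant.*

*In both cases, $B_P(\alpha)$ is finite for $\alpha<\alpha^*$ and infinite for $\alpha>\alpha^*$.*

Part (ii) adapts the real-valued arguments of Huber [12] and Zhang and Li [15], and is included to complete the classification.

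### 3.3. Other types of data

Jaffe [7, Definition 2.1] says that a metric space *admits a weak convergence* if it has a notion of sequential limit $K_j\rightharpoonup K$, inherited by subsequences, with three properties:

- every bounded sequence has a weakly convergent subsequence;
- if $K_j\rightharpoonup K$, then $d(x,K)\le\liminf_jd(x,K_j)$ for all $x$;
- if $K_j\rightharpoonup K$ and $d(x,K_j)\to d(x,K)$ for some $x$, then $d(K_j,K)\to0$.

**Proposition 3.6.** *Let $E$ be a complete separable metric space containing an isometric copy $\gamma$ of $[0,\infty)$. Suppose either that its closed bounded sets are compact, or that it admits a weak convergence and $\rho$ is strictly increasing. Then Proposition 3.1, Corollary 3.3 and Theorems 3.2, 3.4 and 3.5 remain valid with two changes: measurability means universal measurability, and the alternative "$\kappa=1$" is deleted from Theorem 3.5(i).*

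This covers the compact convex subsets of $\mathbb R^p$ with the Hausdorff metric. For strictly increasing losses, it also covers nontrivial closed convex cones in separable Hilbert spaces, which are the usual models for functional and fuzzy data.

## 4. Illustrative examples

### 4.1. Common losses

Any loss that differs from a subadditive loss by a bounded function has $\kappa=1$. The absolute, Huber, pseudo-Huber and Cauchy losses are of this kind. They satisfy all parts of Theorem 3.2 and have $k^*=\lceil n/2\rceil$ at every sample. The Cauchy loss $\log(1+t^2)$ belongs to none of the three families in [1].

The Hampel and Tukey biweight losses also satisfy all parts of Theorem 3.2. They are eventually constant, so $k^*=k_0$ at every sample, without the restriction on the sample diameter imposed in [1, Theorem 3.5].

### 4.2. Losses with a prescribed breakdown point

With $\ell$ as in Example 1.1 and $c>1$, let $\rho(t)=t+(c-1)\ell(t)$. Its largest slope is $c$, and this slope is attained on arbitrarily long intervals, so $\omega(R)=cR$. Hence $\kappa=c$ and
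$$\omega(R)-\kappa\rho(R)=-c(c-1)\ell(R)\to-\infty.$$
Theorem 3.5 gives $k^*=\lfloor n/(1+c)\rfloor+1$ at every sample. Every number in $(0,1/2)$ is thus the limiting breakdown point of a Lipschitz loss with $\rho(t)/t\to1$.

For $\rho(t)=\log(1+t)+\ell(t)$ we have $\omega(R)\ge R$ and $\rho(R)=O(\log^2R)$. Therefore $\kappa=\infty$, and Theorem 3.4 applies.

### 4.3. An explicit exponent

Take $\rho(t)=t$ and $d=d_H$. Then $M(Q)$ consists of the intervals whose mid-point is a median of the mid-points and whose radius is a median of the radii. Let $P$ give masses $0.6$, $0.2$ and $0.2$ to $[0,0]$, $[1,1]$ and $[-1,1]$, so that $M(P)=\{[0,0]\}$. Fix $\varepsilon\in(1,2)$.

Without contamination, an error above $\varepsilon$ occurs exactly when $[1,1]$ and $[-1,1]$ each make up half of the sample. This has probability $0$ for odd $n$ and $\binom n{n/2}0.2^n$ for even $n$. So no exponential rate exists at $\alpha=0$.

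Now let $0<\alpha<0.3$, and let $Q\ll P$ give masses $q_1,q_2$ to $[1,1]$ and $[-1,1]$. If $\min(q_1,q_2)<\frac12-\alpha$, then after contamination one median is $0$ and the other lies in $[0,1]$, so $B_Q(\alpha)\le1$.

Otherwise, moving mass at most $\alpha$ to $[0,2]$ makes that interval a minimizer, so $B_Q(\alpha)\ge2$. The mass is taken from $[0,0]$ and, if necessary, from the heavier of the other two atoms.

Minimizing the entropy over $q_1,q_2\ge\frac12-\alpha$ and applying Corollary 3.3 gives
$$\lim_n-\tfrac1n\log\Pr\big(\widehat B_n(\alpha)>\varepsilon\big)=(1-2\alpha)\log\frac{1-2\alpha}{0.4}+2\alpha\log\frac{2\alpha}{0.6}.$$

## 5. Concluding remarks

Among continuous non-decreasing losses, those with $\kappa<\infty$ are exactly the ones whose M-estimators remain consistent, for every distribution, under $o(n)$ adversarial replacements. For positive losses in this class, Theorem 3.2 describes both the typical effect of a fixed fraction of replacements and the probability of an atypical effect.

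Three questions are left open. In the borderline cases not settled by Theorem 3.5, the breakdown point is determined only to within one observation. Parts (ii) and (iii) of Theorem 3.2 are not proved for losses that vanish near zero. Finally, the loss has been fixed in advance, so tuning constants or scales estimated from the contaminated sample would need a separate analysis.

## Appendix A: Proofs

Write $w(K)=1+\rho(|K|)$. Dividing the criterion by such a weight is an idea from Huber's consistency conditions [19].

**Lemma A.1.** *Let $\kappa<\infty$, and let $\mu_j\to\mu$ weakly, where all the measures are finite and nonzero. Then*
$$\Delta_j:=\sup_{K\in E}\frac{|G_{\mu_j}(K)-G_\mu(K)|}{w(K)}\to0.$$

*Proof.* By (1), the functions
$$\varphi_K(x)=\frac{\rho(d(x,K))-\rho(|x|)}{w(K)}$$
are bounded in absolute value by $L$. The total masses converge, so after normalization (T2) applies once we check equicontinuity at each $x_0$. Let $d(x,x_0)\le h\le1$.

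If $\rho$ is bounded, it is uniformly continuous. Then $|\varphi_K(x)-\varphi_K(x_0)|\le2\omega(h)$, which tends to $0$ with $h$.

If $\rho$ is unbounded, the difference is at most $2\omega(1)/w(K)$. This is as small as desired for $|K|>R$ when $R$ is large. For $|K|\le R$, all arguments of $\rho$ lie in $[0,R+|x_0|+1]$, where $\rho$ is uniformly continuous. ∎

### Proof of Proposition 3.1

The function $G_Q$ is continuous, by dominated convergence when $\kappa<\infty$ and trivially when $Q$ is finitely supported. We use the compactness of closed balls through the following consequence:

**(C)** Every bounded minimizing sequence of $G_Q$ has a subsequence converging to a point of $M(Q)$.

If $\kappa=\infty$, then $\rho$ is unbounded, so $G_{Q_{\mathbf x}}(K)\to\infty$ as $|K|\to\infty$. By (C), $M(\mathbf x)$ is nonempty and compact.

Now let $\kappa<\infty$ and let $Q$ be any distribution. We claim that there are $K^*\in E$ and $c_0,R_0>0$ such that
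$$G_Q(K)-G_Q(K^*)\ge c_0w(K)\qquad\text{for }|K|\ge R_0.\tag{2}$$

Suppose that $\rho$ is unbounded. Since $|\rho(d(x,K))-\rho(|K|)|\le\omega(|x|)$, we have $\varphi_K(x)\to1$ as $|K|\to\infty$. Dominated convergence gives
$$G_Q(K)/w(K)\to1\qquad\text{as }|K|\to\infty,\tag{3}$$
and (2) holds with $K^*=o$.

Suppose that $\rho$ is bounded, with supremum $C$. Then $G_Q(K)\to C-\int\rho(|x|)\,dQ$ as $|K|\to\infty$. At any $K^*$ in the support of $Q$ the value is strictly smaller, because $\rho<C$ near zero. Since $w$ is bounded, (2) follows.

By (2), minimizing sequences are bounded. Hence (C) shows that $M(Q)$ is nonempty and compact.

Next let $Q_j\to Q$ weakly and $K_j\in M(Q_j)$. With $\Delta_j\to0$ from Lemma A.1,
$$G_Q(K_j)-G_Q(K')\le\Delta_j\big(w(K_j)+w(K')\big)\qquad\text{for all }K'.\tag{4}$$
If $|K_j|\ge R_0$, then (2) and (4) give $(c_0-\Delta_j)w(K_j)\le\Delta_jw(K^*)$. This is impossible for large $j$, so $(K_j)$ is bounded. Taking $K'\in M(Q)$ in (4) shows that it is a minimizing sequence for $G_Q$. Applying (C) to each of its subsequences gives $d(K_j,M(Q))\to0$. This proves the existence of $\eta$.

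Finally, consider the triples $(\mathbf x,\mathbf y,K)$ such that $\mathbf y$ differs from $\mathbf x$ in at most $\alpha n$ entries, $K\in M(\mathbf y)$ and $e(K)>\varepsilon$. They form the intersection of a closed and an open subset of $E^{2n+1}$, which is $\sigma$-compact. Its projection $\{\mathbf x:\widehat B_{\mathbf x}(\alpha)>\varepsilon\}$ is therefore Borel. The curve $\widehat B_{\mathbf x}\in\mathcal B$ is a continuous function of its values at $0,1/n,\dots,(n-1)/n$, so it is measurable too. ∎

### A deterministic limit theorem

**Lemma A.2.** *Let $\rho$ be a positive loss with $\kappa<\infty$. Let $\mathbf x^j$ be samples of sizes $n_j\to\infty$ whose empirical distributions $Q_j$ converge weakly to $Q$. For $0<\alpha<\alpha'<1$,*
$$\limsup_j\widehat B_{\mathbf x^j}(\alpha)\le B_Q(\alpha'),\qquad\liminf_j\widehat B_{\mathbf x^j}(\alpha')\ge B_Q(\alpha).$$
*Consequently, $\widehat B_{\mathbf x^j}\to B_Q$ at every continuity point of $B_Q$ in $(0,1)$, and also in $\mathcal B$.*

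*Proof of the upper bound.* Suppose that it fails, so that $\varepsilon=B_Q(\alpha')$ is finite. Along a subsequence there are $\tau>0$, distributions $Q_j'$ and points $K_j\in M(Q_j')$ with
$$\mathrm{TV}(Q_j,Q_j')\le\alpha,\qquad e(K_j)>\varepsilon+\tau.$$

Put $\mu_j=Q_j\wedge Q_j'$ and $\nu_j=Q_j'-\mu_j$. Since $\mu_j\le Q_j$, the sequence $(\mu_j)$ is tight. Along a further subsequence $\mu_j\to\mu$ weakly, where $\mu\le Q$ and $m=\mu(E)\ge1-\alpha$. No convergence of $\nu_j$ or $K_j$ is needed.

Let $s=\alpha'-\alpha$ and
$$\lambda_j=\mu+\nu_j+sD_{K_j}.$$
Its total mass $m_j$ tends to $1+s$. For large $j$, both $Q$ and $\lambda_j/m_j$ dominate $\mu/m_j$. Hence
$$\limsup_j\mathrm{TV}(Q,\lambda_j/m_j)\le1-\frac m{1+s}\le\frac{\alpha'}{1+s}<\alpha'.$$
For large $j$, the nonempty set $M(\lambda_j)=M(\lambda_j/m_j)$ is therefore contained in $V=\{K:e(K)\le\varepsilon\}$.

The set $V$ is bounded; let $r=\sup_{K\in V}|K|$. For $K\in V$ we have $d(K,K_j)>\tau$ and
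$$w(K)+w(K_j)\le\rho(d(K,K_j))+2+2\omega(r).$$
Write $G_{\lambda_j}=G_{Q_j'}+(G_\mu-G_{\mu_j})+sG_{D_{K_j}}$, and recall that $K_j$ minimizes the first term. With $\Delta_j$ from Lemma A.1, as soon as $\Delta_j<s$,
$$\begin{aligned}G_{\lambda_j}(K)-G_{\lambda_j}(K_j)&\ge s\rho(d(K,K_j))-\Delta_j\big(w(K)+w(K_j)\big)\\&\ge(s-\Delta_j)\rho(\tau)-2\Delta_j(1+\omega(r)).\end{aligned}$$
The last expression does not depend on $K$ and tends to $s\rho(\tau)>0$. So for large $j$ no point of $V$ minimizes $G_{\lambda_j}$, a contradiction.

*Proof of the lower bound.* Take $Q'$ with $\mathrm{TV}(Q,Q')\le\alpha$, a point $K\in M(Q')$ and $\tau>0$. Fix $0<s<\alpha'-\alpha$ and put
$$Q''=(1-s)Q'+sD_K.$$
Then $\mathrm{TV}(Q,Q'')<\alpha'$. Moreover $G_{Q''}(K')-G_{Q''}(K)\ge s\rho(d(K,K'))$ for all $K'$, so $M(Q'')=\{K\}$. By Proposition 3.1, there is $\eta>0$ such that every distribution within Prokhorov distance $2\eta$ of $Q''$ has all its minimizers within $\tau$ of $K$.

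Choose a Borel partition $U_0,\dots,U_l$ of $E$ into sets with $Q$-null boundaries, such that $Q''(U_0)<\eta$ and $\operatorname{diam}U_i<\eta$ for $i\ge1$. To obtain one, cover $E$ by countably many small balls with $Q$-null boundaries, make them disjoint, and merge all but finitely many into $U_0$.

Modify $\mathbf x^j$ as follows. In each $U_i$ keep
$$\min\{n_jQ_j(U_i),\ \lfloor n_jQ''(U_i)\rfloor\}$$
observations. Relocate the others so that each $U_i$ contains at least $\lfloor n_jQ''(U_i)\rfloor$ points. This is possible because these quotas add up to at most $n_j$. Call the resulting sample $\mathbf y^j$.

The fraction of observations kept tends to
$$\sum_i\min\{Q(U_i),Q''(U_i)\}\ge1-\mathrm{TV}(Q,Q'')>1-\alpha'.$$
So for large $j$ at most $\alpha'n_j$ entries have changed.

For a Borel set $A$, summing over the cells $U_i$, $i\ge1$, that meet $A$ gives
$$Q''(A)\le Q_{\mathbf y^j}(A^\eta)+\eta+l/n_j.$$
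Thus $\pi(Q'',Q_{\mathbf y^j})\le2\eta$ for large $j$, and then $\widehat B_{\mathbf x^j}(\alpha')\ge e(K)-\tau$. Letting $\tau\downarrow0$ and taking the supremum over $Q'$ and $K$ proves the lower bound.

The two bounds give convergence at the continuity points of $B_Q$. A monotone function has only countably many discontinuities, so convergence in $\mathcal B$ follows by dominated convergence. ∎

### Proof of Theorem 3.2

*(i)* Take $\eta\in(0,1)$ from Proposition 3.1 for $P$ and $\varepsilon$, and let $\alpha=\eta/2$. Replacing at most $\alpha n$ entries moves an empirical distribution by at most $\alpha$ in total variation, and hence in $\pi$. Therefore
$$\{\widehat B_n(\alpha)>\varepsilon\}\subset\{\pi(P_n,P)\ge\alpha\}.$$
On the closed set $\{Q:\pi(Q,P)\ge\alpha\}$ we have $H(Q|P)\ge2\alpha^2$, so (T3) gives the bound. The last assertion follows from the Borel–Cantelli lemma, applied with $\varepsilon=1,\frac12,\frac13,\dots$

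*(ii)* Combine (T1) with Lemma A.2. The equality $B_P(0+)=0$ follows from Proposition 3.1.

*(iii)* With Lemma A.2 available, this is the standard contraction argument for varying maps. We give the details.

*The rate function.* We first show that $Q\mapsto B_Q$ is continuous. Let $Q_j\to Q$. By (T1) and Lemma A.2, applied to each $Q_j$, there is a sample $\mathbf x^j$ of size at least $j$ with
$$\pi(Q_{\mathbf x^j},Q_j)<1/j,\qquad\operatorname{dist}(\widehat B_{\mathbf x^j},B_{Q_j})<1/j.$$
Then $Q_{\mathbf x^j}\to Q$. By Lemma A.2, $\widehat B_{\mathbf x^j}\to B_Q$, and hence $B_{Q_j}\to B_Q$.

The sets $\mathcal Q_c=\{Q:H(Q|P)\le c\}$ are compact. So the infimum defining $I(b)$ is attained whenever it is finite, and $\{I\le c\}=\{B_Q:Q\in\mathcal Q_c\}$ is compact. For $c=0$ this set is $\{B_P\}$.

*Lower bound.* Let $B_Q\in O$ with $H(Q|P)<\infty$. Let $p_n$ and $q_n$ be the probabilities of $\{\mathbf x:\widehat B_{\mathbf x}\in O\}$ under $P^n$ and $Q^n$. By (T1) and Lemma A.2, $q_n\to1$. Jensen's inequality on this event and its complement gives
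$$nH(Q|P)\ge q_n\log\frac{q_n}{p_n}+(1-q_n)\log\frac{1-q_n}{1-p_n}\ge-\log2-q_n\log p_n.$$
Hence $\liminf_nn^{-1}\log p_n\ge-H(Q|P)$. Now optimize over $Q$.

*Upper bound.* We may assume that $\inf_FI>0$. Let $0\le c<\inf_FI$. We claim that there is $\eta>0$ such that, for all large $n$, every sample $\mathbf x$ of size $n$ with $\widehat B_{\mathbf x}\in F$ satisfies $\pi(Q_{\mathbf x},\mathcal Q_c)\ge\eta$.

Otherwise, compactness would give samples of sizes tending to infinity, with curves in $F$ and empirical distributions converging to some $Q\in\mathcal Q_c$. Lemma A.2 would give $B_Q\in F$, although $I(B_Q)\le c$. This proves the claim.

The set $\{Q:\pi(Q,\mathcal Q_c)\ge\eta\}$ is closed, and $H(Q|P)>c$ on it. By (T3), $\limsup_nn^{-1}\log\Pr(\widehat B_n\in F)\le-c$. Let $c\uparrow\inf_FI$. ∎

### Proof of Corollary 3.3

Consider the sets $O=\{b:b(\alpha-)>\varepsilon\}$ and $F=\{b:b(\alpha+)\ge\varepsilon\}$. A curve in $O$ exceeds some $\varepsilon'>\varepsilon$ on an interval to the left of $\alpha$, where every curve outside $O$ is at most $\varepsilon$. So $O$ is open in $\mathcal B$. In the same way, the complement of $F$ is open. By monotonicity,
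$$\{\widehat B_n\in O\}\subset\{\widehat B_n(\alpha)>\varepsilon\}\subset\{\widehat B_n\in F\}.$$

For small $s>0$,
$$\inf_OI\le J(\alpha-s,\varepsilon+s),\qquad\inf_FI\ge J(\alpha+s,\varepsilon-s).$$
Apply Theorem 3.2(iii) and let $s\downarrow0$ to obtain the limit. The function $s\mapsto J(\alpha-s,\varepsilon+s)$ is monotone, so it has at most countably many discontinuities.

Finally, let $B_Q(\alpha)>\varepsilon\ge B_P(\beta)$. Some $Q'$ with $\mathrm{TV}(Q,Q')\le\alpha$ has a minimizer $K$ with $e(K)>\varepsilon$, and necessarily $\mathrm{TV}(P,Q')>\beta$. Thus $\mathrm{TV}(P,Q)>\beta-\alpha$, and (T3) gives the stated bound. ∎

### Proof of Theorem 3.4

Since $\kappa=\infty$, the loss is unbounded. For all $r,N>0$ there are $h>0$ and $t\ge0$ such that
$$g:=\rho(t+h)-\rho(t)>N\rho(h+2r).\tag{5}$$
Indeed, if $\omega$ is infinite, take $h=1$. Otherwise $\rho(h+2r)\le\rho(h)+\omega(2r)\le2\rho(h)$ for large $h$, and (5) follows from $\kappa=\infty$.

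Put $y=\gamma(t+h+r)$ and $K^\circ=\gamma(h+r)$. Then
$$\rho(d(y,K))-\rho(d(y,K^\circ))\ge g\qquad\text{whenever }|K|\le r.\tag{6}$$

Given a sample, take any $r>\max_i|x_i|$ and $N=n$, and replace one observation by $y$. Each remaining observation has loss at most $\rho(h+2r)$ at $K^\circ$. By (5) and (6), the criterion is smaller at $K^\circ$ than at every $K$ with $|K|\le r$. This proves the first assertion.

For the second, apply the construction with $r=j$ and $N=2^j$ to obtain $h_j$, $g_j$, $y_j$ and $K_j^\circ$. Let $P=\sum_{j\ge1}2^{-j}D_{y_j}$. For $x=\gamma(u)$ with $u\ge0$, and for $|K|\le j$,
$$\rho(d(x,K))-\rho(d(x,K_j^\circ))\ge-\rho(h_j+2j).$$
To see this, note that $d(x,K_j^\circ)\le h_j+j$ if $u\le h_j+j$, and that $d(x,K_j^\circ)\le u-j\le d(x,K)$ otherwise. Together with (6), this gives
$$\inf_{|K|\le j}G_{P_n}(K)-G_{P_n}(K_j^\circ)\ge P_n(\{y_j\})\,g_j-\rho(h_j+2j).$$
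By (5), the right-hand side almost surely has a positive limit. So, almost surely, for every $j$ the set $M(P_n)$ eventually avoids $\{|K|\le j\}$. ∎

### Proof of Theorem 3.5

*(i)* Put $g_\beta(R)=\beta\omega(R)-(1-\beta)\rho(R)$. As $R\to\infty$:

- $g_\beta\to-\infty$ if $\beta<\alpha^*$;
- $\limsup g_\beta/\rho>0$ if $\beta>\alpha^*$;
- $g_{\alpha^*}=(\omega-\kappa\rho)/(1+\kappa)$.

*No breakdown.* Suppose that $Q'\{|x|\le r\}\ge1-\beta$. The integrand defining $G_{Q'}(K)$ is at least $\rho(|K|)-2\omega(r)$ on $\{|x|\le r\}$, and at least $-\omega(|K|)$ elsewhere. Hence
$$G_{Q'}(K)\ge-g_\beta(|K|)-2\omega(r).$$
Since $G_{Q'}(o)=0$, the condition $g_\beta\to-\infty$ confines $M(Q')$ to a ball that depends only on $r$ and $\beta$.

Taking $\beta=k/n$ and $r=\max_i|x_i|$ shows that $k^*>k$ whenever $g_{k/n}\to-\infty$. Taking $\alpha<\beta<\alpha^*$, and $r$ with $P\{|x|>r\}\le\beta-\alpha$, shows that $B_P(\alpha)<\infty$.

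*Breakdown.* For each $R$ choose $t$ with $\rho(t+R)-\rho(t)\ge\omega(R)-1$. Given a measure $\mu$ of mass $1-\beta$, put $Q_R=\mu+\beta D_{\gamma(t+R)}$. Then, with $G_\mu=0$ if $\mu=0$,
$$G_{Q_R}(\gamma(R))\le G_\mu(\gamma(R))-\beta\omega(R)+1.\tag{7}$$
On the other hand, $G_{Q_R}(K)\ge-\omega(|K|)$ for all $K$. So if the right-hand side of (7) tends to $-\infty$ along a sequence of values of $R$, the sets $M(Q_R)$ leave every bounded set.

Let $\beta=k/n$ and $\mu=n^{-1}\sum_{i\le n-k}D_{x_i}$. The right-hand side of (7) is at most $-g_\beta(R)+\omega(\max_i|x_i|)+1$. Thus $k^*\le k$ whenever $\limsup g_{k/n}=\infty$.

Let instead $\beta>\alpha^*$ and $\mu=(1-\beta)P$. By (3), the right-hand side of (7) is $-g_\beta(R)+o(\rho(R))$. Since $\mathrm{TV}(P,Q_R)\le\beta$, we obtain $B_P(\beta)=\infty$.

These conclusions prove all of (i) except the case $\kappa=1$, $n=2k$. There we use the classical translation argument [10, 22]. For $t\in\mathbb R$ let
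$$\mathbf y_t=(x_1,\dots,x_k,x_1+t,\dots,x_k+t).$$
It differs from $\mathbf x$ in at most $k$ entries, and its translate by $-t$ is a rearrangement of $\mathbf y_{-t}$. Hence $K\in M(\mathbf y_t)$ implies $K-t\in M(\mathbf y_{-t})$. Since $d(K,K-t)=|t|$, we get $k^*\le k$.

*(ii)* Put $\Phi_\mu(K)=\int f(d(x,K))\,d\mu(x)$, so that $M(Q)$ is the set of maximizers of $\Phi_Q$. We treat the population and the sample together.

- For the population, let $Q_0=P$ and $a=A_P(\alpha)$. Call $\mu$ *retained* if $\mu\le P$ and $\mu(E)=1-\alpha$.
- For the sample, let $Q_0=Q_{\mathbf x}$, $\alpha=k/n$ and $a=A_k/n$. Call $\mu$ *retained* if $\mu=n^{-1}\sum_{i\in S}D_{x_i}$ with $\#S=n-k$.

In both cases, every contaminated distribution has the form $Q'=\mu+\nu$ with $\mu$ retained and $\nu(E)=\alpha$.

Suppose that $\alpha<a$. Then $\sup\Phi_{Q'}\ge a$, while $\Phi_{Q'}(K)\le\Phi_{Q_0}(K)+\alpha$. Since $\Phi_{Q_0}(K)\to0$ as $|K|\to\infty$, the maximizers lie in a ball that does not depend on $Q'$. So there is no breakdown.

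Suppose that $\alpha>a$. Choose a retained $\mu$ with $\sup\Phi_\mu<\alpha$, and put $Q'=\mu+\alpha D_y$. Then $\Phi_{Q'}(y)\ge\alpha$. For any $r$, once $|y|$ is large enough,
$$\sup_{|K|\le r}\Phi_{Q'}(K)\le\sup\Phi_\mu+\alpha f(|y|-r)<\alpha.$$
So breakdown occurs.

Both $A_k$ and $A_P(\alpha)$ are non-increasing, and $A_n=0$. The assertions on $B_P$ follow. So do $k^*\in\{k_0,k_0+1\}$ and the equality $k^*=k_0$ when $A_{k_0}<k_0$.

Finally, let $A_{k_0}=k_0$ and suppose that $f$ vanishes on $[c,\infty)$. Keep a subset $S$ attaining $A_{k_0}$, and move the other observations to a point $y$ at distance at least $2c$ from every $x_i$. No $K$ receives a positive contribution from both groups. The maximum of $\Phi_{Q'}$ is therefore $k_0/n$, and it is attained at $y$. As $y$ can be arbitrarily far away, $k^*=k_0$. ∎

### Proof of Proposition 3.6

Apart from completeness, separability and the ray $\gamma$, the structure of $\mathcal K_c(\mathbb R)$ was used in three places: the translation argument, measurability and (C). The translation argument concerns only the deleted alternative. For measurability, projections of Borel sets are analytic and hence universally measurable. It remains to prove (C) when $E$ admits a weak convergence and $\rho$ is strictly increasing.

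Let $(K_j)$ be a bounded minimizing sequence, and pass to a subsequence with $K_j\rightharpoonup K$. The integrands defining $G_Q(K_j)$ are uniformly bounded below on the support of $Q$, both when $\kappa<\infty$ and when $Q$ is finitely supported. Weak lower semicontinuity of $d$ and Fatou's lemma give
$$G_Q(K)\le\int\Big[\rho\big(\liminf_jd(x,K_j)\big)-\rho(|x|)\Big]\,dQ(x)\le\inf G_Q.$$
So $K\in M(Q)$ and equality holds throughout.

Since $\rho$ is strictly increasing, $\liminf_jd(x,K_j)=d(x,K)$ for $Q$-almost every $x$. Fix one such $x$ and a subsequence along which $d(x,K_j)\to d(x,K)$. The third property of a weak convergence then gives $d(K_j,K)\to0$. ∎
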